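# Approximate open-loop potential difference games: the price of keeping the original state

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\alpha$-potential of a game reproduces every unilateral change of cost up to an error $\alpha$. In a dynamic game such a function need not be a sum of stage costs, and the existing general construction enlarges the state to obtain a control problem. We determine the worst-case loss of accuracy when the control problem must use the state of the game itself. We consider deterministic open-loop difference games with $N\ge2$ players and $K\ge4$ stages. Nothing is lost when $\alpha=0$. In general the error is multiplied by $\Theta(NK)$, already in state dimension three. For linear quadratic games with state dimension $n$ and box action sets the factor is $\Theta(N\min\{n,\log K\})$. One backward recursion attains both upper bounds. The lower bounds hold against arbitrary stage costs, and they also apply to the equilibrium error of optimal controls under worst-case stagewise inequality constraints. Finally, for even $N$, large $n$ and a horizon exponential in $n$, we give a linear quadratic game for which every linear quadratic control problem that loses only a constant factor needs $\Omega(Nn)$ states.

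## 1 Introduction

Potential structure replaces the search for an equilibrium by a minimization. In a dynamic game this is most useful when the minimization is an optimal control problem, so that dynamic programming and Riccati equations apply. Prasad and Reddy (2020) build this requirement into their definition of an open-loop potential difference game. Their control problem has the same state, dynamics and inequality constraints as the game, and its stage costs do not depend on the constraints. They construct it under conditions which require, among other things, that all players have the same cost gradient with respect to the state.

Such equalities do not survive perturbations of the data. This raises a question: *if a difference game is close to a potential game, is it also close to an optimal control problem on its own state?* The difficulty is that the state records the joint effect of past actions, while a good potential may need to know which player caused which part of it.

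Let $\alpha^*$ be the least error of an arbitrary potential. Our contributions are as follows.

1. Theorem 3.1 gives stage costs with error at most $(2NK+1)\alpha^*$. In particular, every exact potential game has a control problem on its own state. Theorem 3.4 shows that the order $NK$ is optimal for $K\ge4$ and $n\ge3$.
2. For linear quadratic games with box action sets, Theorem 4.3 shows that the same stage costs lose only a factor $O(N\min\{n,\log K\})$. For fixed $N$ and $n$ this is bounded in the horizon, without any assumption of stability or time invariance. Theorem 4.5 gives the matching lower bound for $K\ge4$. Corollary 4.7 gives the sharp orders when the stage costs may use lagged variables.
3. For even $N$, large $n$ and $K\ge2^{n+1}$, Theorem 4.8 gives a linear quadratic game in which order $Nn$ states are necessary and sufficient for a linear quadratic cost to have error $O(\alpha^*)$.

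Section 2 describes the model. Section 3 treats general games and Section 4 treats linear quadratic games. Section 5 illustrates the results with energy storage operators, and Section 6 concludes.

### 1.1 Literature review

Monderer and Shapley (1996) recover a potential by summing cost differences along a path of unilateral moves, and test for its existence on cycles of length four. We use both ideas. Conditions under which a dynamic game reduces to a control problem appear in Slade (1994), Zazo et al. (2016) and Prasad and Reddy (2020); see also the survey of González-Sánchez and Hernández-Lerma (2016). Guo and Zhang (2023) and Hosseinirad et al. (2023) characterize exact potential structure in terms of the players' total costs.

Our error is the distance to potential games used by Candogan et al. (2013), and the parameter $\alpha$ of Guo et al. (2023). Guo, Li and Zhang (2024) construct an $\alpha$-potential for general smooth dynamic games. To minimize it, they adjoin one sensitivity process per player to the state. For linear quadratic games, Hao and Shi (2026) obtain a finite-dimensional control problem, still on an enlarged state. These two works treat stochastic games in continuous time. Our results quantify the need for enlargement in the deterministic discrete-time case.

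Varga (2023) and Varga et al. (2026) approximate feedback equilibria of linear quadratic games through a potential game on the original state. The closest work to our question is Etesami (2026). For finite discounted Markov games with stationary policies, it converts an $\alpha$-potential into a stage function whose value has nearly the same unilateral advantages as the players' costs. That construction, like ours, uses a reference strategy. We know of no earlier lower bound for the loss in the open-loop problem, nor of a bound in terms of the state dimension.

Section 4 relies on triangular truncation of matrices. Its logarithmic growth, and the role of the kernel $1/(l-k)$, are classical (Kwapień and Pełczyński, 1970). Lemma 4.1 is a time-varying form of the bound by twice the sum of the Hankel singular values (Enns, 1984; Glover, 1984). It serves only as a tool, and we include a proof. The example in Theorem 3.4 was suggested by the counting quasimorphisms of Brooks (1981).

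### 1.2 Notation

A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\mathbf 1$ the vector of ones. For a matrix $S$, we write $\|S\|$ for the spectral norm and $\|S\|_*$ for the sum of the singular values, and we put
$$\|S\|_\square=\max\{y'Su:\ \text{all entries of } y \text{ and } u \text{ lie in }[-1,1]\}.$$
Let $S=(S_{lk})$ be a block matrix indexed by stages. Then $S_0$ is its block diagonal part and $S_-$ is its strictly lower block triangular part. Its *corners* are the submatrices $S^{(t)}=(S_{lk})_{l\ge t>k}$. The vectors $\mathbf e,\mathbf o\in\mathbb R^K$ are the indicators of the even and the odd stages. We write $F\equiv_iG$ if $F-G$ does not depend on the strategy of player $i$.

## 2 Dynamic game model

The players are $i\in\mathcal N=\{1,\dots,N\}$, with $N\ge2$, and the stages are $k\in\mathcal K=\{0,\dots,K-1\}$. Player $i$ chooses a sequence $u^i=(u^i_k)_{k\in\mathcal K}$ with $u^i_k\in U^i_k$. Each $U^i_k$ is a subset of a Euclidean space and contains $0$. We write $\mathbf u_k=(u^1_k,\dots,u^N_k)$, and $\mathcal U$ for the set of all profiles $u$. The state $x_k\in\mathbb R^n$ and the costs are given by
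$$x_{k+1}=f_k(x_k,\mathbf u_k),\quad x_0\text{ given},\qquad J^i(u)=\sum_{k\in\mathcal K}g^i_k(x_k,\mathbf u_k).\tag{1}$$
A family $h$ of inequality constraints determines the feasible set
$$\mathcal F_h=\{u\in\mathcal U:\ h_k(x_k,\mathbf u_k)\ge0,\ k\in\mathcal K\}.$$
This covers the model of Prasad and Reddy (2020), once their two types of decision variables are collected in $u^i_k$ and their terminal period is counted as a stage.

A profile $u\in\mathcal F_h$ is an *$\varepsilon$-Nash equilibrium* if $J^i(u)\le J^i(w)+\varepsilon$ for every $i$ and every $w\in\mathcal F_h$ with $w^{-i}=u^{-i}$.

**Definition 2.1.** For $F:\mathcal U\to\mathbb R$, let $\operatorname{osc}_iF=\sup\{|F(u)-F(w)|:u^{-i}=w^{-i}\}$. The *error* of a function $\Phi:\mathcal U\to\mathbb R$ is
$$\alpha(\Phi)=\max_i\operatorname{osc}_i(J^i-\Phi).$$
Its *equilibrium error* $\rho(\Phi)$ is the infimum of the numbers $\varepsilon$ such that, for every $h$, every minimizer of $\Phi$ on $\mathcal F_h$ is an $\varepsilon$-Nash equilibrium.

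A feasible deviation from a minimizer cannot decrease $\Phi$, so $\rho(\Phi)\le\alpha(\Phi)$.

**Definition 2.2.** A function $\Psi$ is *stage-additive* if $\Psi(u)=\sum_kP_k(x_k,\mathbf u_k)$ for some functions $P_k$, where $x_k$ is the state in (1). No regularity of $P_k$ is required.

Minimizing such a function over $\mathcal F_h$ is an optimal control problem with the dynamics and constraints of the game. We compare
$$\alpha^*=\inf_\Phi\alpha(\Phi),\qquad\alpha_{\rm ocp}=\inf_\Psi\alpha(\Psi),\qquad\rho_{\rm ocp}=\inf_\Psi\rho(\Psi),$$
where $\Phi$ is arbitrary and $\Psi$ is stage-additive. Since $\rho_{\rm ocp}\le\alpha_{\rm ocp}$, we prove upper bounds for $\alpha_{\rm ocp}$ and lower bounds for $\rho_{\rm ocp}$.

## 3 Stage-additive potentials

### 3.1 Construction of the stage costs

For a joint action $\mathbf a$, let $\mathbf a^{[i]}=(a^1,\dots,a^i,0,\dots,0)$. Put $V^i_K=0$ and, backward in time,
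$$V^i_k(x,\mathbf a)=g^i_k(x,\mathbf a)+V^i_{k+1}(f_k(x,\mathbf a),\mathbf 0),$$
$$\hat P_k(x,\mathbf a)=\sum_{i=1}^N\Big(V^i_k(x,\mathbf a^{[i]})-V^i_k(x,\mathbf a^{[i-1]})\Big).\tag{2}$$
Let $\hat\Psi(u)=\sum_k\hat P_k(x_k,\mathbf u_k)$. The recursion uses only the data of the game.

**Theorem 3.1.** *Every game (1) satisfies $\alpha(\hat\Psi)\le(2NK+1)\alpha^*$. In particular, if $\alpha^*=0$, then for every $h$ each minimizer of $\hat\Psi$ on $\mathcal F_h$ is an open-loop Nash equilibrium.*

*Proof.* Let $u[k,i]$ be the profile that equals $u$ before stage $k$, equals $\mathbf u_k^{[i]}$ at stage $k$, and vanishes afterwards. The profiles $u[k,i]$ and $u[k,i-1]$ have the same costs before stage $k$ and reach the same state $x_k$. Hence
$$\hat\Psi(u)=\sum_{k}\sum_{i}\Big(J^i(u[k,i])-J^i(u[k,i-1])\Big).\tag{3}$$
These profiles form a path of $NK$ unilateral moves from $0$ to $u$. For any $\Phi$, replacing $J^i$ by $\Phi$ changes each term of (3) by at most $\alpha(\Phi)$, and the new sum telescopes. Thus
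$$|\hat\Psi(u)-\Phi(u)+\Phi(0)|\le NK\alpha(\Phi).$$
It follows that $\operatorname{osc}_i(J^i-\hat\Psi)\le\alpha(\Phi)+2NK\alpha(\Phi)$. Take the infimum over $\Phi$. ∎

**Remark 3.2.** The proof still applies if all errors are measured on a subset of $\mathcal U$ that is closed under the maps $u\mapsto u[k,i]$. An example is the feasible set of capacity constraints $v^i_k\ge0$, $\sum_iv^i_k\le b_k(x_k)$, where $v^i_k$ is a component of $u^i_k$ and $b_k\ge0$.

### 3.2 Optimality of the factor $NK$

All our examples have $U^i_k=[-1,1]$ and $N_0=2\lfloor N/2\rfloor$ active players. Note that $N_0-1\ge N/3$. If $N$ is odd, the last player has zero cost and no influence, is omitted from all sums, and plays $0$ in the profiles below. Players $2t-1$ and $2t$ are called *partners*, and $\bar\imath$ denotes the partner of $i$.

For $\sigma\in\{-1,1\}$ and $r\in\{0,1,2\}$ we define a *test profile* $w(\sigma,r)$. Player $i$ uses $\sigma\mathbf e+\eta^i\mathbf o$, where $\eta^i=1$ for $3\le i\le N_0$ and
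$$(\eta^1,\eta^2)=(\sigma,\sigma),\quad(-\sigma,\sigma),\quad(-\sigma,-\sigma)\qquad\text{for } r=0,1,2\text{ respectively}.$$
The passage from $w(\sigma,r-1)$ to $w(\sigma,r)$ is a unilateral move of player $r$.

**Lemma 3.3.** *Suppose that, for both values of $\sigma$:*

(a) *$x_k=x_0$ for all $k$ under $w(\sigma,0)$ and under $w(\sigma,2)$;*

(b) *$x_k\ne x_0$ for all $k\ge2$ under $w(\sigma,1)$;*

(c) *$J^r(w(\sigma,r-1))-J^r(w(\sigma,r))\ge\gamma$ for $r=1,2$.*

*Then $\rho_{\rm ocp}\ge\gamma$.*

*Proof.* At an even stage, $w(\sigma,0)$ and $w(\sigma,2)$ have the same joint action. At an odd stage, $w(\sigma,0)$ and $w(-\sigma,2)$ have the same joint action. By (a), every stage-additive $\Psi$ therefore satisfies
$$\sum_{\sigma}\Psi(w(\sigma,0))=\sum_\sigma\Psi(w(\sigma,2)).\tag{4}$$
So one of the four moves in (c), say from $u$ to $w$, has $\Psi(u)\le\Psi(w)$.

Let $z_k(u)$ and $z_k(w)$ be the state-action pairs of these two profiles, and put
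$$h_k(z)=-|z-z_k(u)|^2\,|z-z_k(w)|^2.$$
The two profiles agree at stage $0$, and a feasible profile must follow one of them at stage $1$. By (a) and (b), their states differ at every later stage, so it must keep following the same one. Hence $\mathcal F_h=\{u,w\}$. The profile $u$ minimizes $\Psi$ on this set, and one player gains at least $\gamma$ by deviating from it. ∎

**Theorem 3.4.** *For all $N\ge2$ and $K\ge4$ there is a game with $n=3$ and time-invariant polynomial dynamics and costs such that*
$$\alpha^*\le8,\qquad\rho_{\rm ocp}\ge NK/8.$$

*Proof.* The state is $x_k=(s_k,\delta_k,\xi_k)$, with $x_0=(1,0,0)$ and
$$s_{k+1}=s_k\prod_{t=1}^{N_0/2}\frac{1+u^{2t-1}_ku^{2t}_k}{2},\qquad\delta_{k+1}=u^1_k-u^2_k,\qquad\xi_{k+1}=(1-s_{k+1})u^1_k.$$
For actions in $\{-1,1\}$, the state thus reveals the last action of player 1 only after some pair of partners has disagreed. The costs are
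$$g^1_k=\delta_k\sum_{j\ge2}u^j_k,\qquad g^2_k=-\delta_k\sum_{j\ge3}u^j_k+(u^2_k-u^1_k)\xi_k,$$
$$g^i_k=(u^i_k-u^{\bar\imath}_k)\big(2\xi_k-(1-s_k)\delta_k\big),\qquad3\le i\le N_0.$$
With the convention $\mathbf u_{-1}=0$, the last bracket equals $(1-s_k)(u^1_{k-1}+u^2_{k-1})$.

Consider
$$\Phi(u)=\sum_k\Big(u^1_{k-1}\sum_{j\ge2}u^j_k+u^2_{k-1}\sum_{j\ge3}u^j_k\Big).$$
Substitution gives $J^1-\Phi\equiv_10$ and
$$J^2-\Phi\equiv_2-\sum_ks_k(u^2_k-u^1_k)u^1_{k-1},$$
$$J^i-\Phi\equiv_i-\sum_ks_k(u^i_k-u^{\bar\imath}_k)(u^1_{k-1}+u^2_{k-1}),\qquad3\le i\le N_0.$$
For $a,b\in[-1,1]$ we have $|a-b|\le1-ab$. All factors in the recursion for $s_k$ lie in $[0,1]$, so
$$\sum_ks_k|u^i_k-u^{\bar\imath}_k|\le2\sum_k(s_k-s_{k+1})\le2.$$
Each of the remainders above therefore has absolute value at most $4$, and $\alpha(\Phi)\le8$.

We now check Lemma 3.3. Under $w(\sigma,0)$ and $w(\sigma,2)$, partners always choose the same action in $\{-1,1\}$. The state remains $x_0$ and all costs vanish.

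Under $w(\sigma,1)$, we have $s_k=0$ for $k\ge2$. At each even stage $k\ge2$ we have $\delta_k=-2\sigma$, so $g^1_k=-2(N_0-1)$ and $g^2_k=2(N_0-2)$. At each odd stage $k\ge3$ we have $\delta_k=0$ and $\xi_k=\sigma$, so $g^1_k=0$ and $g^2_k=2$. The costs at stages $0$ and $1$ vanish. There are at least $\lfloor K/2\rfloor-1\ge K/5$ stages of each of the two kinds. Hence (c) holds with $\gamma=2(N_0-1)K/5\ge NK/8$. ∎

**Remark 3.5.** In this game $|J^i|\le2NK$. After scaling the total costs to $[-1,1]$, we get $\alpha^*\le4/(NK)$ and $\rho_{\rm ocp}\ge1/16$. As $NK$ grows, these games approach potential games while remaining a fixed distance from every control problem on their own state.

## 4 Linear quadratic games

An *LQ cost of order $d$* is a function $\sum_kP_k(y_k,\mathbf u_k)$ in which each $P_k$ is a polynomial of degree at most two. Here $y_k\in\mathbb R^d$, $y_0$ is fixed, and $y_{k+1}$ is an affine function of $(y_k,\mathbf u_k)$. All coefficients may depend on $k$.

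The game (1) is an *LQ game* if each $f_k$ is affine, each $g^i_k$ has degree at most two, and each $U^i_k$ is a cube $[-1,1]^{m}$. Other boxes reduce to cubes by an affine change of variables.

We shall use the following fact:

> **(R)** Every corner of the Hessian of an LQ cost of order $d$ has rank at most $d$.

Indeed, the terms before stage $t$ do not involve the controls from stage $t$ on. The remaining terms depend on the earlier controls only through the affine function $y_t$. The same rank bound then holds for mixed Hessians, which are submatrices.

### 4.1 Triangular truncation

**Lemma 4.1.** *Every block matrix satisfies $\|S_-\|\le2\max_t\|S^{(t)}\|_*$.*

*Proof.* Fix unit vectors $u=(u_k)$ and $y=(y_l)$. Put $\pi_k=\sum_{j<k}|u_j|^2$ and $\bar\pi_l=\sum_{j<l}|y_j|^2$, and let $I_k=(\pi_k,\pi_{k+1})$ and $\bar I_l=(\bar\pi_l,\bar\pi_{l+1})$. For $\tau\in\mathbb R$, let $\lambda_{lk}(\tau)$ be the length of $\bar I_l\cap(\tau-I_k)$. Define a block matrix by
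$$X_{lk}(\tau)=\lambda_{lk}(\tau)\frac{y_lu_k'}{|y_l|^2|u_k|^2}.$$
Here and below, terms with a zero denominator are set to zero.

The map $\Gamma z=\sum_k|u_k|^{-2}(u_k'z_k)1_{I_k}$ is a contraction into $L^2(\mathbb R)$. So is the analogous map $\bar\Gamma$ built from $y$. We have $X(\tau)=\bar\Gamma^*R_\tau\Gamma$, where $(R_\tau\varphi)(a)=\varphi(\tau-a)$. Hence $\|X(\tau)\|\le1$. Also $\int\lambda_{lk}(\tau)\,d\tau=|y_l|^2|u_k|^2$, so $\int X(\tau)\,d\tau=yu'$.

The numbers $\zeta_t=\pi_t+\bar\pi_{t+1}$, for $t\in\mathcal K$, are nondecreasing and lie in $[0,2]$. If $k<l$ and $\lambda_{lk}(\tau)>0$, then
$$\zeta_k\le\pi_k+\bar\pi_l<\tau<\pi_{k+1}+\bar\pi_{l+1}\le\zeta_l.$$
For $\tau\in(\zeta_{t-1},\zeta_t)$ this forces $k<t\le l$. Therefore
$$y'S_-u=\sum_{t=1}^{K-1}\int_{\zeta_{t-1}}^{\zeta_t}\operatorname{tr}\big(X^{(t)}(\tau)'S^{(t)}\big)\,d\tau\le2\max_t\|S^{(t)}\|_*.\qquad∎$$

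We also need Grothendieck's factorization theorem; see Pisier (2012) or Tropp (2009). Every real matrix can be written as
$$S=D_1TD_2,\qquad\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=1,\qquad\|T\|\le2\|S\|_\square,\tag{5}$$
where $D_1$ and $D_2$ are diagonal with positive diagonal entries. The usual statement has nonnegative entries and the real Grothendieck constant in place of $2$. That constant is less than $2$, so a small perturbation makes the entries positive.

**Lemma 4.2.** *If all corners of $S$ have rank at most $n$, then*
$$\|S_0\|_\square\le\|S\|_\square,\qquad\|S_-\|_\square\le\min\{4n,\lceil\log_2K\rceil\}\,\|S\|_\square.$$

*Proof.* Consider a family of rectangles of entries whose row sets are pairwise disjoint and whose column sets are pairwise disjoint. Keeping only these entries does not increase $\|\cdot\|_\square$. To see this, give each rectangle an independent uniform random sign. Multiply the corresponding coordinates of $y$ and $u$ by that sign, set the other coordinates to zero, and average $y'Su$.

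The matrix $S_0$ comes from one such family. The pairs $l>k$ split into $\lceil\log_2K\rceil$ such families, according to the highest binary digit in which $l$ and $k$ differ. This proves the first bound and the logarithmic bound.

In (5), the corners of $T$ have the same ranks as those of $S$. Lemma 4.1 gives $\|T_-\|\le2n\|T\|\le4n\|S\|_\square$. Finally, $S_-=D_1T_-D_2$, and both $D_1$ and $D_2$ map the cube into the Euclidean unit ball. ∎

### 4.2 The sharp factor

**Theorem 4.3.** *In an LQ game, the functions $\hat P_k$ in (2) have degree at most two, and*
$$\alpha(\hat\Psi)\le2(N-1)\big(1+\min\{4n,\lceil\log_2K\rceil\}\big)\,\alpha^*.$$

*Proof.* The first claim is immediate from the recursion. For $i\ne j$, let $S^{ji}$ be the mixed Hessian of $J^i-J^j$, with rows indexed by $u^j$ and columns by $u^i$. By (R), its corners have rank at most $n$.

Consider the four profiles with $u^j=\pm y$, $u^i=\pm z$ and all other controls zero. The alternating sum of any function $F$ over these profiles is bounded in absolute value by $2\operatorname{osc}_iF$, and also by $2\operatorname{osc}_jF$. For $J^i-J^j$ this sum equals $4y'S^{ji}z$. Writing $J^i-J^j=(J^i-\Phi)-(J^j-\Phi)$ and taking the infimum over $\Phi$, we obtain
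$$\|S^{ji}\|_\square\le\alpha^*.\tag{6}$$

Order the variables $u^i_k$ first by stage and then by player. The term $(k,i)$ of (3) consists of the monomials of $J^i$ whose last variable belongs to $u^i_k$. Thus $\hat\Psi$ takes the coefficient of each nonconstant monomial from the player who owns its last variable. In $J^i-\hat\Psi$, a monomial involving $u^i$ can survive only if its last variable belongs to another player. Consequently
$$J^i-\hat\Psi\equiv_i\sum_{j\ne i}(u^j)'S^{ji}_-u^i+\sum_{j>i}(u^j)'S^{ji}_0u^i.$$
By Lemma 4.2 and (6), the right side has absolute value at most $(N-1)(1+\min\{4n,\lceil\log_2K\rceil\})\alpha^*$. Its oscillation is at most twice this. ∎

For the lower bound we use a sum of exponentials that imitates the kernel $1/(l-k)$. Fix $q\ge1$ and put $a_\nu=1-2^{-\nu}$. Let $C$ be the strictly lower triangular $K\times K$ matrix with
$$C_{lk}=\sum_{\nu=1}^q(1-a_\nu)a_\nu^{\,l-k-1},\qquad l>k.$$

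**Lemma 4.4.** *The entries of $C$ are nonnegative, its row and column sums are at most $q$, and $\|C-C'\|\le8$. If $K\ge2^{q+1}$, then $\mathbf e'C\mathbf o\ge qK/16$.*

*Proof.* The claim about sums follows from the geometric series. The matrix $C-C'$ is a finite section of a convolution operator whose symbol has modulus
$$2\sum_{\nu=1}^q\frac{2^{-\nu}|\sin\omega|}{|\exp(\mathrm i\omega)-a_\nu|^2}.$$
We have $|\exp(\mathrm i\omega)-a_\nu|\ge\max\{2^{-\nu},|\sin\omega|\}$. So each summand is at most the smaller of $2^\nu|\sin\omega|$ and its reciprocal. These bounds add up to at most $4$, which gives $\|C-C'\|\le8$.

For even $l$,
$$(C\mathbf o)_l=\sum_{\nu=1}^q\frac{1-a_\nu^l}{1+a_\nu}.$$
If $l\ge2^q$, then $a_\nu^l\le1/2$ and this sum is at least $q/4$. When $K\ge2^{q+1}$, at least $K/4$ even stages satisfy $l\ge2^q$. ∎

Let $G$ be a simple graph on the active players, with adjacency written $i\sim j$. Put $\theta_i=(-1)^{i+1}$ and $\kappa=\mathbf o'C\mathbf o/\mathbf o'\mathbf o$. Define a time-invariant LQ game with $x_0=0\in\mathbb R^q$ by
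$$[x_{k+1}]_\nu=a_\nu[x_k]_\nu+(1-a_\nu)\sum_j\theta_ju^j_k,\qquad g^i_k=(\theta_i\mathbf 1'x_k-\kappa u^i_k)\sum_{j\sim i}u^j_k.\tag{7}$$
The sequence $(\mathbf 1'x_k)_k$ equals $C\sum_j\theta_ju^j$, so
$$J^i\equiv_i\sum_{j\sim i}(u^j)'(C-\kappa I)u^i.\tag{8}$$
Hence the function $\Phi_G=\sum_{i<j,\ i\sim j}(u^j)'(C-\kappa I)u^i$ satisfies
$$J^i-\Phi_G\equiv_i\sum_{j<i,\ j\sim i}(u^j)'(C-C')u^i.\tag{9}$$

**Theorem 4.5.** *Let $N\ge2$, $K\ge4$ and $n\ge1$, and put $q=\min\{n,\lfloor\log_2K\rfloor-1\}$. There is a time-invariant LQ game with state dimension $n$ such that*
$$\alpha^*\le32K,\qquad\rho_{\rm ocp}\ge NqK/24.$$
*Consequently, over LQ games with $\alpha^*>0$, the suprema of both $\alpha_{\rm ocp}/\alpha^*$ and $\rho_{\rm ocp}/\alpha^*$ are $\Theta(N\min\{n,\log K\})$, with absolute constants.*

*Proof.* Use (7), padded with $n-q$ zero states. Let $G$ consist of all edges that contain player 1 or player 2. The sum (9) has at most two terms, each of absolute value at most $8K$. Hence $\alpha(\Phi_G)\le32K$.

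Partners have opposite signs $\theta_i$. The input $\sum_j\theta_ju^j$ therefore vanishes under $w(\sigma,0)$ and $w(\sigma,2)$, and equals $-2\sigma\mathbf o$ under $w(\sigma,1)$. This gives (a) and (b) of Lemma 3.3. By (8) and the choice of $\kappa$, the move of player $r\in\{1,2\}$ lowers that player's cost by
$$2\sigma\sum_{j\ne r}(\sigma\mathbf e+\eta^j\mathbf o)'(C-\kappa I)\mathbf o=2(N_0-1)\,\mathbf e'C\mathbf o\ge NqK/24.$$
Lemma 3.3 now gives the bound on $\rho_{\rm ocp}$. The last claim follows from $q\ge\frac13\min\{n,\log_2K\}$ and Theorem 4.3, which also shows that $\alpha^*>0$ in this game. ∎

**Remark 4.6.** The constraints in Lemma 3.3 are nonconvex, and they involve the controls that drive the state. The resulting lower bounds on $\alpha_{\rm ocp}$ do not refer to constraints at all.

If the stage costs of $\Psi$ are quadratic, affine constraints suffice in Theorem 4.5, at the cost of a factor $2$. Restrict each state-action pair to the segment from $z_k(u)$ to $z_k(w)$. The feasible set is then the segment from $u$ to $w$. A quadratic with $\Psi(u)\le\Psi(w)$ has a minimizer in the half nearer to $u$. Since $J^r$ is affine in $u^r$, player $r$ gains at least $\gamma/2$ by moving from there to $w$.

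### 4.3 Enlarging the state

A common enlargement is to retain lagged variables. Say that a function has *window $\ell$* if it is a sum of terms, each depending on at most $\ell$ consecutive state-action pairs.

**Corollary 4.7.** *Define $\alpha_{\rm ocp}$ and $\rho_{\rm ocp}$ using functions with window $\ell$, and put $K_\ell=\lceil K/\ell\rceil$. The bounds of Theorems 3.1 and 4.3 hold for $\alpha_{\rm ocp}$ with $K$ replaced by $K_\ell$. If $K_\ell\ge4$, then Theorems 3.4 and 4.5 also hold with $K$ replaced by $K_\ell$, for games with periodic coefficients.*

*Proof.* For the upper bounds, group the stages into $K_\ell$ blocks of length at most $\ell$. This gives a game with $K_\ell$ stages and the same state dimension, which is LQ if the original game is. Its stage-additive functions have window $\ell$.

For the lower bounds, play the example with horizon $K_\ell$ at the stages $0,\ell,2\ell,\dots$. At the other stages, freeze the state, charge no cost, and extend the test profiles by zero. A window contains at most one of the stages at which the example is played, so (4) still holds. The rest of the proofs is unchanged. ∎

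The next result allows an arbitrary linear state, which need not contain the state of the game.

**Theorem 4.8.** *Let $N=2p$, $n\ge1$ and $K\ge2^{n+1}$. There is an LQ game with state dimension $n$ and $0<\alpha^*\le16K$ that has the following properties.*

(i) *Some LQ cost of order $Nn/2$ has error at most $2\alpha^*$.*

(ii) *Every LQ cost $\Psi$ of order $d$ satisfies*
$$\alpha(\Psi)\ge\Big(\frac{pn}{16p+4160\,d}-16\Big)K.$$

*In particular, if $\Lambda\ge1$, $n\ge2^{10}\Lambda$ and $\alpha(\Psi)\le\Lambda\alpha^*$, then $d\ge2^{-20}Nn/\Lambda$.*

*Proof.* Use (7) with $q=n$, and let $G$ join each player to her partner only. By (9),
$$\alpha(\Phi_G)=2\|C-C'\|_\square\le16K.$$
By (8), $S^{21}=C-C'$. So (6) gives $\alpha^*>0$ and $\alpha(\Phi_G)\le2\alpha^*$. Each of the $p$ sequences $Cu^{2t-1}$ is generated by $n$ states, so $\Phi_G$ has order $pn$. This proves (i).

For (ii), put $b=16+\alpha(\Psi)/K$. Then $\operatorname{osc}_i(\Psi-\Phi_G)\le bK$ for every $i$. Let $M$ be the mixed Hessian of $\Psi$, with rows for the even-numbered players and columns for the odd-numbered players. Arrange it as a $K\times K$ array of $p\times p$ blocks, and write
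$$M=(C-\kappa I)\otimes I_p+E.$$
Thus $E$ is the corresponding mixed Hessian of $\Psi-\Phi_G$. Changing the strategies of $p$ players changes $\Psi-\Phi_G$ by at most $pbK$. The alternating sum used for (6) therefore gives $\|E\|_\square\le pbK/2$.

Factor $E=D_1TD_2$ as in (5), so that $\|T\|\le pbK$. Call a row or column *heavy* if its entry of $D_1^2$ or $D_2^2$, respectively, exceeds $64/(pK)$. There are at most $pK/64$ heavy rows and at most $pK/64$ heavy columns. Let a tilde denote setting them to zero. Then $\|\tilde E\|\le64b$.

Define the scalar $K\times K$ matrix $Z$ by $Z_{lk}=\operatorname{tr}\tilde M_{lk}$. We estimate $\mathbf e'Z\mathbf o$ from above and from below.

By (R), the corners of $\tilde M$ and $\tilde M'$ have rank at most $d$. The corners of $C$ are those of $C-C'$, and the corners of $C'$ vanish. So the corners of $\tilde M$ and $\tilde M'$ have norm at most $64b+8\le65b$. Taking blockwise traces does not increase $\|\cdot\|_*$, because its adjoint $X\mapsto X\otimes I_p$ preserves the spectral norm. Lemma 4.1 thus bounds both $\|Z_-\|$ and $\|(Z')_-\|$ by $130bd$. The diagonal of $Z$ does not contribute to $\mathbf e'Z\mathbf o$, and $|\mathbf e||\mathbf o|\le K/2$. Hence
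$$\mathbf e'Z\mathbf o\le130\,bdK.\tag{10}$$

Before the heavy rows and columns are removed, $C\otimes I_p$ contributes $p\,\mathbf e'C\mathbf o\ge pnK/16$ to $\mathbf e'Z\mathbf o$. By Lemma 4.4, each removed row or column lowers this by at most $n$, so at least $pnK/32$ remains. The term with $\kappa$ contributes nothing. The contribution of $\tilde E$ is the mean of $(\mathbf e\otimes\epsilon)'\tilde E(\mathbf o\otimes\epsilon)$ over $\epsilon\in\{-1,1\}^p$, which has absolute value at most $\|E\|_\square$. Hence
$$\mathbf e'Z\mathbf o\ge pnK/32-pbK/2.\tag{11}$$

Together, (10) and (11) give $pn\le b(16p+4160d)$, which is (ii). If $\alpha(\Psi)\le\Lambda\alpha^*$, then $b\le32\Lambda$. For $n\ge2^{10}\Lambda$ we have $16pb\le pn/2$, and so $pn/2\le133120\,\Lambda d$. The last claim follows. ∎

In this game, the dimension obtained by adjoining one $n$-dimensional sensitivity process per player is therefore of optimal order.

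## 5 Illustration: storage operators with lagged price impact

Two storage operators trade in one electricity market. Operator $i$ buys $u^i_k\in[-1,1]$ at stage $k$, and a negative value is a sale. Purchases raise later prices through $n$ effects that decay on different time scales:
$$[x_{k+1}]_\nu=a_\nu[x_k]_\nu+(1-a_\nu)(u^1_k+u^2_k),\qquad x_0=0.$$
The stage cost of operator $i$ is $u^i_k\mathbf 1'x_k+c^i_k(u^i_k)$. The private quadratic $c^i_k$ vanishes at zero and accounts for the base price and battery wear. This is a deterministic variant of the market impact game of Schied and Zhang (2019).

Assume $K\ge2^{n+1}$, and take $q=n$ in the definition of $C$. Writing $c^i(u^i)=\sum_kc^i_k(u^i_k)$, we have
$$J^i=(u^i)'C(u^1+u^2)+c^i(u^i).$$

If each operator's impact is recorded separately, which takes $2n$ states, we can use the LQ cost
$$\Phi=\sum_{i=1}^2\Big((u^i)'Cu^i+c^i(u^i)\Big)+\tfrac12(u^1)'(C+C')u^2.$$
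For $j\ne i$ it satisfies $J^i-\Phi\equiv_i\frac12(u^i)'(C-C')u^j$. Thus $\alpha(\Phi)\le8K$, whatever the number of time scales.

On the market state alone, formula (3) gives $\hat\Psi=J^1+J^2$. Its error is $2\|C\|_\square\le2nK$.

For a lower bound, note that $\alpha_{\rm ocp}$ does not change when private terms, or a common stage-additive function, are added to the costs. Indeed, these terms can be added to $\Psi$ as well. Remove the terms $c^i$, replace $u^2$ by $-u^2$, and subtract from both costs the stage-additive function
$$(u^1-u^2)'C(u^1-u^2)+\kappa(u^1)'u^2.$$
The result is the game (7) with a single edge. The proof of Theorem 4.5 gives $\alpha_{\rm ocp}\ge2\mathbf e'C\mathbf o$. Therefore
$$\alpha^*\le8K,\qquad nK/8\le\alpha_{\rm ocp}\le\alpha(J^1+J^2)\le2nK.$$
Up to a factor $16$, no control problem on the market state is a more accurate potential than the joint cost of a cartel. Recording who traded reduces the error by a factor of at least $n/64$.

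## 6 Conclusions

For deterministic open-loop difference games, an exact potential can always be written as the cost of a control problem on the original state. An approximate potential can be replaced by such a cost with a worst-case loss of order $NK$. For LQ games with box action sets the order is $N\min\{n,\log K\}$. We have not optimized the absolute constants. Theorem 4.8 gives a lower bound for control problems of every order $d$, and a matching upper bound for all LQ games remains open. Stochastic dynamics and feedback strategies are also outside the scope of our proofs.
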